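# On the undecidability of probabilistic planning: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Madani, Hanks and Condon showed that no algorithm decides whether a finite, unobservable stochastic system has a plan that reaches a goal with probability above a given threshold. They also showed that the best success probability cannot be approximated. This paper proves both results from the halting problem for two-counter machines, using one construction and one expected-value calculation. A plan lists counter operations, hidden random signs bias the probability of getting through each operation, and the inequality between arithmetic and geometric means exposes any false zero test. The gap between success and failure arises directly, without a separate equality tester or amplification stage. The same construction gives short proofs of their undecidability results for infinite-horizon partially observable Markov decision processes (POMDPs). These concern threshold problems under the total, average, discounted and state-avoidance criteria, and the existence of optimal deterministic finite controllers.

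*Keywords:* Probabilistic planning; Undecidability; Probabilistic automata; Markov decision processes; Counter machines

## 1. Introduction

A classical planner can predict the effect of every action it takes. A probabilistic planner knows only a distribution over effects. If it also receives no observations, it must choose its whole sequence of actions in advance. Its task is specified by

- finitely many states, among them a start state and a goal,
- finitely many actions, each with a rational stochastic transition matrix, and
- a rational threshold $\tau$.

The question is whether some sequence of actions, of any length, leaves the system in the goal with probability greater than $\tau$.

Madani, Hanks and Condon [11] proved this question undecidable and drew consequences for many stochastic optimization problems. They relied on a theorem of Condon and Lipton [4] about probabilistic automata, which gives more than undecidability at a threshold. It is impossible even to separate instances having an almost surely successful plan from instances in which every plan almost surely fails, where "almost" allows any fixed positive error.

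The known proofs of this stronger statement proceed in stages. Condon and Lipton build a three-valued equality tester, combine many copies of it to check a computation, and then count the resulting verdicts. The other route first proves undecidability at a threshold from Post's correspondence problem, and then applies a second reduction to open a gap [7,9,14].

We give a proof with one stage. The plan lists the operations of a counter machine. The system gets through each operation with probability $1/\lambda$, multiplied by $\lambda$ or $1/\lambda$ when a hidden sign agrees or disagrees with the direction of the operation. If a counter changes by $D$ between two zero tests, averaging over the sign leaves the factor
$$\tfrac12\left(\lambda^{D}+\lambda^{-D}\right).$$
This factor equals $1$ if $D=0$, and is at least $\lambda/2$ otherwise. Runs with signs lead to failure, and runs without signs lead to the goal. A false test therefore makes failure overwhelmingly more likely than success. The only undecidability result we use is Minsky's theorem on two-counter machines, which is also the starting point of [11].

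Section 2 fixes the problems. Section 3 proves the main theorem, and the whole argument is in Section 3.1.2. Section 4 derives the results on POMDPs. Section 5 compares the proof with earlier ones and identifies the ideas taken from them.

## 2. Problem definitions

All numerical inputs are rational. A *string* is a finite sequence. We write $w^k$ for $k$ copies of a string $w$, and $w^\infty$ for infinitely many.

### 2.1. Probabilistic planning and probabilistic automata

A *probabilistic finite automaton* (PFA) has a finite state set, a finite alphabet $\Sigma$, a stochastic matrix $\mathbf M_a$ for each $a\in\Sigma$, an initial state and an accepting state $G$. In our instances $G$ is absorbing. Let $p(u)$ be the probability of reaching $G$ on the finite or infinite sequence $u$.

Reading letters as actions and $G$ as the goal turns a PFA into a planning instance. The *emptiness problem* and the *plan-existence problem* both ask whether $p(u)>\tau$ for some string $u$.

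### 2.2. Markov decision processes

An *unobservable MDP* (UMDP) has the same dynamics and pays a reward $\mathbf R_a[s]$, possibly negative, for action $a$ in state $s$. It is a POMDP with only one observation, so undecidability for UMDPs carries over to POMDPs. Its policies are action sequences.

Let $e_t$ be the expected reward at step $t=1,2,\dots$ of a sequence. Its *total* value is $\sum_t e_t$, and its *discounted* value is $\sum_t\beta^{t-1}e_t$. Its *average* value is the mean of the $e_t$, taken as a limit for an infinite sequence.

The *policy-existence problem* asks whether some sequence has value above a given threshold. As in [11], a (deterministic) *finite controller* for a UMDP is a sequence $uv^\infty$, where $u$ and $v$ are strings and $v$ may be empty.

### 2.3. Two-counter machines

A two-counter machine $T$ has counters $x,y$ over the nonnegative integers, both initially zero. It has finitely many locations, including a start $q_0$ and a halting location $h$. Each location $q\ne h$ carries one instruction, for some $c\in\{x,y\}$:

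- (I) add one to $c$ and go to $q'$; or
- (D) if $c=0$, go to $q'$; otherwise subtract one from $c$ and go to $q''$.

Minsky's theorem [12] states that it is undecidable whether a given $T$ reaches $h$. By appending two loops, we may assume that $T$ empties both counters before halting and that $h\neq q_0$.

The two-counter Turing machines of [11], run on the empty input, are readily put in this form. The head position becomes part of the location, each step becomes a few instructions, and rejection becomes an endless loop.

## 3. Undecidability results for probabilistic planning problems

### 3.1. Undecidability of the emptiness problem

#### 3.1.1. Properties of the reduction

Besides $G$, our automaton has an absorbing *failure* state $F$. All other states are called *undecided*. Let $g_t(u)$ and $f_t(u)$ be the probabilities of first entering $G$ and $F$, respectively, at step $t$ of $u$.

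**Theorem 3.1.** *Given a two-counter machine $T$ and rationals $\theta,\varepsilon\in(0,1)$, one can compute a PFA with ten letters that has the following properties.*

1. *If $T$ does not halt, then $g_t(u)\le\varepsilon f_t(u)$ for every finite or infinite sequence $u$ and every $t$. In particular, $p(u)\le\varepsilon$.*
2. *If $T$ halts, there are a string $w$ encoding its computation and a number $r\in(0,1)$ such that, from any undecided state, $w$ leads to $G$ with probability $\theta r$ and to $F$ with probability $(1-\theta)r$. Neither is entered before the last letter. In particular,*
$$p(w^k)=\theta\left(1-(1-r)^k\right),$$
*which increases strictly to $\theta$.*

The choice $\theta=1-2^{-K}$ gives Theorem 3.3 of [11], including its exact limit and its strict inequality.

#### 3.1.2. Details of the reduction

**Traces.** Add a third counter $z$. For each $c\in\{x,y,z\}$ take three letters $c^+$, $c^-$ and $c^?$, meaning increment, decrement and "assert that $c=0$". We form a directed graph on the locations of $T$ and some new nodes.

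Instruction (I) gives an edge $q\xrightarrow{c^+}q'$. Instruction (D) gives an edge $q\xrightarrow{c^?}q'$ and a detour through four new nodes:
$$q\xrightarrow{c^-}A\xrightarrow{c^?}B\xrightarrow{z^?}q'',\qquad A\xrightarrow{c^-}A'\xrightarrow{z^+}A,\qquad B\xrightarrow{c^+}B'\xrightarrow{z^-}B .$$
The detour decrements $c$, moves its contents to $z$, and moves them back. Edges leaving the same node have different labels, and no edge leaves $h$.

A *trace* is the label of a path from $q_0$ to $h$. It is *valid* if, when it is executed on three integer counters starting at zero, every assertion holds and all counters end at zero. Negative values are allowed in this execution.

**Lemma 3.2.** *A valid trace exists if and only if $T$ halts.*

**Proof.** Enter a detour with $c=v$ and $z=0$, and take its two loops $k$ and $l$ times. The two assertions say that $v-1-k=0$ and $k-l=0$. So the detour can be passed exactly when $v\ge1$, and it then leaves $c=v-1$ and $z=0$. The direct edge can be passed exactly when $v=0$. By induction, the paths from $q_0$ to a location of $T$ on which all assertions hold are exactly the initial parts of the computation of $T$. If that computation reaches $h$, it does so with empty counters. □

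For each counter $c$, cut a trace $\rho$ at the letters $c^?$, and record the net change of $c$ on each resulting piece, including the first and the last. Let $D_1,\dots,D_m$ be all the integers recorded for the three counters. Then
$$\rho\text{ is valid}\iff D_1=\dots=D_m=0. \tag{1}$$

**The automaton.** Fix an integer $\lambda\ge 2/(\varepsilon(1-\theta))$. The alphabet consists of the nine letters above and a restart letter $\#$.

There is an *idle* state, which is initial. The other states are the pairs $(q,s)$, where $q$ is a node of the graph and $s=(s_x,s_y,s_z)$ is either $\mathbf 0$ or a vector of signs in $\{-1,1\}^3$. We identify $(h,\mathbf 0)$ with $G$, and every other $(h,s)$ with $F$. From undecided states the transitions are as follows.

- On $\#$, go to $(q_0,s)$. With probability $\theta$ take $s=\mathbf 0$, and otherwise take three independent fair signs.
- On a letter $a$ in state $(q,s)$, if there is an edge $q\xrightarrow{a}q'$, *pass* to $(q',s)$ with probability
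$$\lambda^{-1+s_c}\ \text{ if } a=c^+,\qquad \lambda^{-1-s_c}\ \text{ if } a=c^-,\qquad \lambda^{-1}\ \text{ if } a=c^?.$$
On passing $c^?$, also multiply $s_c$ by a fresh fair sign.
- In every other case, including failure to pass, go to the idle state.

Each passing probability is $1$, $\lambda^{-1}$ or $\lambda^{-2}$, so this defines a PFA.

**Lemma 3.3.** *Let $\rho$ be a trace of length $n$. From any undecided state, the string $\#\rho$ leads to $G$ and $F$ with probabilities*
$$P_G=\theta\lambda^{-n},\qquad P_F=(1-\theta)\,\lambda^{-n}\prod_{j=1}^m\frac{\lambda^{D_j}+\lambda^{-D_j}}2 . \tag{2}$$
*Neither state is entered before the last letter.*

**Proof.** The path labelled $\rho$ meets $h$ only at its end. So $G$ or $F$ is entered only at the last letter, and exactly when all $n$ letters are passed. If $s=\mathbf 0$, then $s$ remains $\mathbf 0$ and each letter is passed with probability $\lambda^{-1}$. This gives $P_G$.

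If $s\ne\mathbf 0$, toss all the signs in advance, whether or not the run will get far enough to use them. The sign $s_c$ is constant on each piece belonging to $c$, and the signs $\sigma_1,\dots,\sigma_m$ of the pieces are independent and fair. Given these signs, all $n$ letters are passed with probability $\lambda^{-n+\sigma_1D_1+\dots+\sigma_mD_m}$. Averaging over the signs gives $P_F$. □

**Proof of Theorem 3.1.** Suppose $T$ halts. Let $\rho$ be a valid trace, and put $w=\#\rho$ and $r=\lambda^{-|\rho|}$. By (1), the product in (2) equals $1$, so $P_G=\theta r$ and $P_F=(1-\theta)r$. Each further copy of $w$ gives the still undecided runs the same chances. This proves part 2.

Suppose $T$ does not halt, so that every trace is invalid. Every factor in (2) is at least $1$, and by (1) some factor is at least $\lambda/2$. Hence
$$\varepsilon P_F\ \ge\ \varepsilon(1-\theta)\,\frac\lambda2\,\lambda^{-n}\ \ge\ \lambda^{-n}\ \ge\ P_G .$$
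Now take any $u$ and $t$. Unless the first $t$ letters of $u$ end in $\#\rho$ for some trace $\rho$, we have $g_t(u)=f_t(u)=0$. If they do, then $g_t(u)=\mu P_G$ and $f_t(u)=\mu P_F$, where $\mu$ is the probability of being undecided just before that $\#$. In both cases $g_t(u)\le\varepsilon f_t(u)$. Summing over $t$ gives $p(u)\le\varepsilon$. □

#### 3.1.3. Approximation and threshold isolation

**Corollary 3.4.** *Fix $\delta\in(0,1)$. Suppose a PFA is promised to satisfy (a) $p(u)>1-\delta$ for some string $u$, or (b) $p(u)\le\delta$ for all strings $u$. It is undecidable whether (a) holds.*

**Proof.** Choose $\theta>1-\delta$ and $\varepsilon<\min(\delta,1-\delta)$. If $T$ halts, (a) holds. Otherwise (b) holds and (a) fails. □

Since $\theta-\varepsilon$ can be arbitrarily close to $1$, no algorithm estimates $\sup_u p(u)$ to within a fixed additive error below $1/2$, or to within a fixed factor. Nor can an algorithm always output a string whose success probability is within a fixed additive error below $1$, or a fixed factor, of this supremum. Evaluating that string and comparing the result with $\varepsilon$ would decide whether $T$ halts.

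A threshold $\tau$ is *isolated* if $\inf_u|p(u)-\tau|>0$, where $u$ ranges over strings.

**Corollary 3.5.** *For every fixed rational $\tau\in(0,1)$, it is undecidable whether $\tau$ is isolated for a given PFA.*

**Proof.** With $\theta=\tau$ and $\varepsilon=\tau/2$, the threshold is isolated exactly when $T$ does not halt. □

### 3.2. Undecidability of plan existence

**Theorem 3.6.** *For every fixed rational $\tau\in(0,1)$, the plan-existence problem, and equally the PFA emptiness problem, is undecidable. This remains true if $p(u)>\tau$ is replaced by $p(u)\ge\tau$, or if infinite plans are admitted.*

**Proof.** Apply Theorem 3.1 with $\varepsilon<\tau<\theta$. If $T$ halts, some $w^k$ has success probability above $\tau$. Otherwise every finite or infinite plan has success probability below $\tau$. □

The theorem also applies to propositional planning languages with conditional probabilistic effects. Use one proposition for each state, and one conditional effect for each row of each transition matrix.

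## 4. Undecidability results for POMDP problems

We now attach rewards to the automaton of Section 3. Theorems 4.1 and 4.2 hold whether policies are finite sequences, infinite sequences, or both. They also hold for sequences generated by algorithms, because all our witnesses are finite or periodic.

### 4.1. Total and average reward

**Theorem 4.1.** *Policy existence for UMDPs is undecidable under the total-reward criterion, even when rewards are nonnegative and every value is at most $1$. It is also undecidable under the average-reward criterion. In both cases the optimal value cannot be approximated to within a fixed additive error below $1/2$, or to within a fixed factor.*

**Proof.** For total reward, let $\mathbf R_a[s]=\mathbf M_a[s,G]$ for $s\neq G$, and pay nothing in $G$. The value of $u$ is then $p(u)$.

For average reward, pay $1$ in $G$ and nothing elsewhere. The expected reward at step $t$ is $g_1(u)+\dots+g_{t-1}(u)$, which is nondecreasing in $t$. So the average is at most $p(u)$, with equality for infinite $u$.

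Under either criterion, all values are at most $\varepsilon$ if $T$ does not halt. If $T$ halts, $w^\infty$ has value $\theta$ and the values of $w^k$ tend to $\theta$. □

### 4.2. The discounted criterion

Take $\theta=2/3$ and $\varepsilon=1/2$. Let $\mathbf R_a[s]=\mathbf M_a[s,G]-\mathbf M_a[s,F]$ in undecided states, and pay nothing in $G$ or $F$. Call this UMDP $U$. The discounted value of a sequence $u$ in $U$ is
$$V_\beta(u)=\sum_t\beta^{t-1}\bigl(g_t(u)-f_t(u)\bigr).$$

**Theorem 4.2.** *For every fixed rational $\beta\in(0,1)$, policy existence for UMDPs under the discounted criterion is undecidable.*

**Proof.** If $T$ does not halt, no term of the sum is positive. If $T$ halts, then $V_\beta(w)=V_\beta(w\#^\infty)=\beta^{|w|-1}r/3>0$. So a policy of positive value exists exactly when $T$ halts. □

This result concerns exact thresholds. Discounted values can be approximated by truncating the horizon.

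### 4.3. State avoidance

**Theorem 4.3.** *It is undecidable whether some infinite action sequence avoids a designated state of a UMDP with probability greater than $1/2$.*

**Proof.** We use the leak introduced in [11]. Modify $U$ so that, in each undecided state, an action behaves as before with probability $1/2$. With probability $1/4$ each, it jumps to $G$ or to $F$ instead.

An infinite sequence $u$ now reaches $G$ or $F$ with probability $1$. The jumps contribute equally to both, so the two probabilities differ by $\sum_t2^{-t}(g_t(u)-f_t(u))=V_{1/2}(u)/2$. Thus $F$ is avoided with probability $1/2+V_{1/2}(u)/4$, and the proof of Theorem 4.2 applies. □

### 4.4. Optimal strings and optimal finite controllers

**Theorem 4.4.** *For every fixed rational discount $\beta\in(0,1)$, it is undecidable whether a UMDP has (a) an optimal string, or (b) an optimal finite controller. Question (b) is also undecidable under the total and average criteria.*

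**Proof.** *Strings.* If $T$ does not halt, the string $\#$ has value $0$ in $U$ and is optimal. Suppose $T$ halts. Every string $u$ leaves $U$ undecided with positive probability, since a run may draw $s=\mathbf 0$ at every restart and never pass a letter. So $V_\beta(uw)>V_\beta(u)$, and no string is optimal.

*Discounted controllers.* Add to $U$ an independent state component $Y\in\{1,i,-1,-i\}$. It starts at $1$, and at each step it is multiplied by $i$ with probability $1/3$. After $t$ steps, the mean of its real part is
$$c_t=\operatorname{Re}\left(\frac{2+i}{3}\right)^t .$$
Let actions be pairs $(a,b)$ with $b\in\{0,1\}$. The letter $a$ acts as before. The bit $b$ only adds a reward $(1-\beta)\,b\operatorname{Re}Y$ when $U$ is in $G$. Writing $p_t=g_1+\dots+g_t$, the added discounted reward is
$$(1-\beta)\sum_{t\ge1}\beta^t\,b_{t+1}\,c_t\,p_t\ \le\ (1-\beta)\sum_{t\ge1}\beta^tp_t\ =\ \sum_{t\ge1}\beta^tg_t .$$
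If $T$ does not halt, every value is therefore at most $\sum_t\beta^{t-1}(2g_t-f_t)\le0$. The controller $(\#,0)^\infty$ has value $0$ and is optimal.

If $T$ halts, the optimal value is positive. Consider an optimal sequence, padded with $(\#,0)^\infty$ if it is finite. It must have $p_t>0$ for all large $t$. For these $t$, optimality forces $b_{t+1}=1$ when $c_t>0$ and $b_{t+1}=0$ when $c_t<0$.

Modulo $5$, the positive powers of $2+i$ alternate between $2+i$ and $3+4i$, so none is real. The argument of $2+i$ is thus an irrational multiple of $\pi$. It follows that $c_t$ takes both signs infinitely often along every arithmetic progression. The bits are not eventually periodic, so no finite controller is optimal.

*Undiscounted controllers.* Use Theorem 3.1 with $\theta=2/3$ and $\varepsilon=1/3$. Equation (2) gives $g_t\le2f_t$ for every machine, so $p(u)\le2/3$ for all $u$.

Add actions $a,b$, states $L,L'$ and a new initial state. From the new initial state, $\#$ acts as it does from the idle state, and $a$ leads to $L$. Action $a$ moves $L$ to $L$ or $L'$ with equal probability, and fixes $L'$. Action $b$ moves $L'$ to $G$ or $F$ with equal probability. All remaining new transitions from undecided states lead to $F$. Assign rewards as in Theorem 4.1.

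The values of sequences starting with $a$ have supremum $1/2$, and none attains it. If $T$ does not halt, all other values are at most $1/3$, so no policy is optimal. If $T$ halts, $w^\infty$ has value $2/3$ and is an optimal finite controller. □

## 5. Summary and related work

The undecidability and inapproximability of probabilistic planning follow from three steps:

- writing a computation as a list of integer counter operations (Lemma 3.2);
- averaging over independent signs (Lemma 3.3);
- restarting the runs that remain undecided (Theorem 3.1).

The undecidability statements are known, chiefly from [4,11]. The contribution of this paper is the proof.

The first proof that PFA emptiness is undecidable is due to Nasu and Honda [13]. Like the proofs of Claus [3], Gimbert and Oualhadj [9] and Fijalkow [7], it starts from Post's correspondence problem. These proofs encode strings as numbers, test equality with a quadratic expression, and convert that test into a strict inequality between probabilities. Rote's streamlined version [14, Section 5] takes about three pages and gives the threshold result alone. A gap then requires the amplification theorem of [9], simplified in [7] and treated further in [14,15]. Our proof needs no numerical encoding of strings, no product automaton, no adjustment for strictness and no second reduction. That route does have advantages which we do not claim: it can bound the number of states [15], and it can make the supremum exactly $1$ in the positive case.

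The closest earlier proof is that of Condon and Lipton [4], presented in [11] and [14, Section 4]. Its input lists configurations in unary. It runs overlapping copies of Freivalds' equality test [8], each with four sequences of coin flips, a modular counter and three outcomes. It then combines their outcomes and counts decisive rounds. Here the tester and the combination of its outcomes are replaced by one passing rule and the identity (2). The count of rounds is replaced by the initial bias $\theta$.

Several ideas are borrowed. Detecting inequality through the convexity of the exponential is Freivalds' idea. Multiplying over all comparisons and repeating the computation come from Condon and Lipton. Yakaryılmaz and Say [16] recast Freivalds' test as a random choice among branches with restarts, and Dimitrijevs and Yakaryılmaz [6] handle many pairs of blocks in this style. Czerwiński et al. [5, Appendix E] use products of similar averages in weighted automata that read unary configurations. Reading a computation as a list of operations is familiar from tropical weighted automata [1,2]. Lemma 3.2 is essentially Proposition 1 of Almagor, Cadilhac, Mazowiecki and Pérez [2], and its proof is included for completeness.

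The simplification comes from joining these ideas. When the plan lists operations, one sign can follow a counter from one zero test to the next. No configurations have to be compared, no comparisons on the same counter overlap, and the whole analysis reduces to one expectation.
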